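# Anytime-Valid Multinomial Inference by First-Step Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with count outcomes are often monitored while the data arrive. Lindon and Malek showed that the Dirichlet-multinomial Bayes factor gives a test and a confidence sequence that remain valid under such monitoring. Their proof identifies a martingale and cites Ville's inequality. We prove the theorem at full strength by an induction whose step is one line. After one observation the test is again a test of the same kind, with a new prior and a new level, and the new levels average to at most the old one. The proof uses $\Gamma(z+1)=z\Gamma(z)$ and the law of total probability. It needs no martingale, stopping time, Dirichlet integral or change of measure. With one more term it covers inhomogeneous Bernoulli processes, and hence Poisson processes. We also obtain the Kullback-Leibler growth rate without Stirling's formula.

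## 1. Introduction

An experimenter who looks at the data repeatedly needs an error bound that holds at all sample sizes together. Lindon and Malek (2020), cited below as LM, provide one for multinomial counts. Their main theorem says that under the null hypothesis the posterior odds ever reach $1/u$ with probability at most $u$. It appears as LM Theorem 2.2 for testing and, equivalently, as LM Theorem 2.4 for estimation.

The usual proofs have two stages. They first show that the odds form a martingale or a likelihood ratio, and then analyze the first time the threshold is reached. We replace both stages by a calculation on the first observation. This works because the theorem, stated for all priors and all levels at once, is its own induction hypothesis.

Induction on a time horizon is a classical device, and the theorems are due to LM. Our contribution is the shorter route to them. Appendix A.1 reviews the earlier proofs and credits the ideas we borrow. The whole proof of the main theorem is in Appendix A.2.

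### 1.1 Motivating Applications

LM consider three applications, and we prove the guarantee for each. Checking that units enter the arms of an experiment in the intended proportions is a multinomial problem (Section 2). Comparing conversion rates that drift over time leads to Bernoulli processes (Section 3). Comparing the event logs of software versions leads to Poisson processes (Section 4).

## 2. The Sequential Multinomial Test

The argument has three steps. Step 1: restart the test after one observation. Step 2: average the new levels. Step 3: induct on the horizon.

Let $\triangle^d$ be the set of probability vectors in $\mathbb R^d$, boundary included, and let $e_1,\dots,e_d$ be the unit vectors. A $\mathrm{Multinomial}(1,\theta)$ variable equals $e_i$ with probability $\theta_i$. For observations $x_1,x_2,\dots$, the counts are $S_n=x_1+\dots+x_n=(S^n_1,\dots,S^n_d)$. Write
$$|v|=\sum_i v_i,\qquad v^w=\prod_i v_i^{w_i},\qquad \mathrm{Beta}(v)=\frac{\prod_i\Gamma(v_i)}{\Gamma(|v|)}.$$
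For a Dirichlet prior with parameter $\alpha\in(0,\infty)^d$, the posterior odds against $\theta_0\in\triangle^d$ are
$$O_n^{\alpha}(\theta_0)=\frac{\mathrm{Beta}(\alpha+S_n)}{\mathrm{Beta}(\alpha)\,\theta_0^{S_n}},\qquad n\ge0. \tag{1}$$
This is LM's equation (3), and the solution of their recursion (4). We take it as the definition and never use its Bayesian meaning. Our conventions are $0^0=1$ and $1/0=\infty$. We omit $\alpha$ when it is fixed.

For Step 1, the identity $\Gamma(z+1)=z\Gamma(z)$ gives
$$\mathrm{Beta}(\alpha+e_i)=\frac{\alpha_i}{|\alpha|}\,\mathrm{Beta}(\alpha). \tag{2}$$
So a first observation $e_i$ multiplies the odds against the true $\theta$ by $b_i=\alpha_i/(|\alpha|\theta_i)$. What remains is the same test on $x_2,x_3,\dots$, with prior $\alpha+e_i$ and level $ub_i$.

For Step 2, this outcome has probability $\theta_i$, so it contributes $u\alpha_i/|\alpha|$ to the average level. These contributions sum to at most $u$. For example, take $\theta=(0.1,0.4,0.5)$, $\alpha=(1,1,1)$ and $u=1/20$. The new levels are $1/6$, $1/24$ and $1/30$, and each contributes $1/60$.

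Step 3 gives the main theorem.

**Theorem 2.1** (LM Theorems 2.2 and 2.4). *Let $x_1,x_2,\dots$ be independent $\mathrm{Multinomial}(1,\theta)$ variables. For every $\alpha\in(0,\infty)^d$ and $u\in[0,1]$,*
$$\mathbb P_\theta\big(\exists n\ge0:\ O^\alpha_n(\theta)\ge1/u\big)\le u. \tag{3}$$
*Equivalently, the sets $C_n(u)=\{\theta_0\in\triangle^d: O^\alpha_n(\theta_0)<1/u\}$ satisfy*
$$\mathbb P_\theta\big(\theta\in C_n(u)\text{ for all }n\ge0\big)\ge1-u. \tag{4}$$

The proof is in Appendix A.2. The event in (3) is also the event that the sequential $p$-value $\min_{k\le n}1/O_k(\theta)$ is ever at most $u$. Only the odds at the true $\theta$ enter the statement, so the prior may depend on the candidate value, as in LM's choice $\alpha=k\theta_0$. On the event in (4), every $\theta_i$ lies in the $i$th projection of every $C_n(u)$. This gives the simultaneous intervals of LM Corollary 2.5.

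Applying (2) to the latest observation, instead of the first, gives the power of the test.

**Theorem 2.2** (LM Theorem 2.3). *In the setting of Theorem 2.1, for every $\theta_0\in\triangle^d$,*
$$\frac1n\log O_n(\theta_0)\longrightarrow D_{KL}(\theta\,\|\,\theta_0)=\sum_{i:\theta_i>0}\theta_i\log\frac{\theta_i}{\theta_{0,i}}\qquad\text{almost surely}.$$

The proof is in Appendix A.3. The limit may be infinite. It is positive when $\theta\ne\theta_0$, so a false null is almost surely rejected at any level $u>0$.

## 3. Inhomogeneous Bernoulli Processes

Independent units $t=1,2,\dots$ are assigned to arms with probabilities $\rho\in\triangle^d$. In arm $i$, unit $t$ succeeds with probability $e^{\mu(t)+\delta_i}$. Record $x_t=e_i$ for a success in arm $i$, and $x_t=0$ for a failure. Put
$$\theta=\sigma_\rho(\delta),\qquad \sigma_\rho(\delta)_i=\frac{\rho_ie^{\delta_i}}{\sum_j\rho_je^{\delta_j}}.$$
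With $r_t=e^{\mu(t)}\sum_j\rho_je^{\delta_j}$, we have
$$\mathbb P(x_t=e_i)=r_t\theta_i,\qquad \mathbb P(x_t=0)=1-r_t. \tag{5}$$
Now $S_n$ counts the successes among the first $n$ units, and $O_n$ and $C_n(u)$ are defined from it as before. A failure changes neither the prior nor the level, so it adds one term to the induction.

**Theorem 3.1** (LM Theorem 3.1). *Statements (3) and (4) hold for any independent variables satisfying (5), with arbitrary $r_t\in[0,1]$. In particular, the sets $K_n(u)=\sigma_\rho^{-1}(C_n(u))$ satisfy*
$$\mathbb P\big(\delta\in K_n(u)\text{ for all }n\ge0\big)\ge1-u.$$

The proof is in Appendix A.4. Indexing by successes instead of units only removes repetitions from the sequence of sets, so failures need not be observed. The total number of successes may be finite.

On the coverage event, every contrast $\sum_i a_i\delta_i$ lies between its infimum and supremum over every $K_n(u)$. This is LM Corollary 3.2.

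## 4. Inhomogeneous Poisson Counting Processes

Consider $d$ independent Poisson processes on $(0,\infty)$ with intensities $\rho_ie^{\delta_i}\lambda(t)$, where $\lambda\ge0$ is locally integrable. Mark each point by the index of its process, and again put $\theta=\sigma_\rho(\delta)$. For real $t\ge0$, let $S_t$ be the vector of counts in $(0,t]$, and define $O_t$, $C_t(u)$ and $K_t(u)$ from it.

Cut time into short cells, and call a cell a success if it holds exactly one point. The cells satisfy (5) exactly, whatever their length. Refining the cells gives the following guarantee.

**Theorem 4.1.** *For every $u\in[0,1]$,*
$$\mathbb P\big(\delta\in K_t(u)\text{ for all real }t\ge0\big)\ge1-u.$$

LM reach this conclusion through the law of the next mark. We do not need that law, but the same cells give it. Let $(\mathcal F_t)$ be the natural filtration of the processes.

**Theorem 4.2** (LM Theorem 4.1). *Let $T$ be a finite stopping time and let $H\in\mathcal F_T$. Let $A$ be the event that there is a point after $T$, and $A_i\subseteq A$ the event that the first such point has mark $i$. Then*
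$$\mathbb P(H\cap A_i)=\theta_i\,\mathbb P(H\cap A).$$

Both proofs are in Appendix A.5. If $\int_0^\infty\lambda=\infty$, then $\mathbb P(A)=1$. Taking $T$ to be $0$ and then the successive arrival times shows that the marks are independent $\mathrm{Multinomial}(1,\theta)$ variables. If the integral is finite there may be no next point, and LM's statement should be read conditionally on $A$.

## 5. Conclusion

The family of Dirichlet-multinomial tests is closed under observing one data point, and doing so does not increase the level on average. This is enough for Type I error control and coverage at all times. Allowing steps at which nothing is observed extends the argument to the Bernoulli and Poisson models. Identity (2) is the only property of the Beta function needed for validity or for the growth rate.

## A. Appendix

### A.1 Review of Earlier Proofs

We know of two earlier routes to Theorem 2.1.

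**Martingales.** LM evaluate a Dirichlet integral, express the odds through predictive probabilities, verify the martingale property, and cite the maximal inequality of Ville (1939). Ryu and Wornell (2024, Section 3) obtain the same sets from a betting game and also cite Ville. A complete proof along these lines must include that inequality. The standard argument stops the process at the threshold and applies optional stopping and Markov's inequality (Ramdas and Manole, 2023, Section 4.1). One can instead telescope the stopped process, as de la Peña et al. (2026) do.

**Change of measure.** The simplest earlier complete proof we know is the likelihood ratio argument of Wald (1947) and Robbins (1970). For the statistic (1), it runs as follows.

1. Construct a second law $Q$ for the data, by Dirichlet mixing or by a Pólya urn.
2. Compute its finite-dimensional probabilities, to identify (1) as the likelihood ratio of $Q$ to $\mathbb P_\theta$.
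3. Introduce the first crossing time $\tau$, and change measure to get $\mathbb P_\theta(\tau=n)\le uQ(\tau=n)$.
4. Sum over these disjoint events.

In the urn version, items 1 and 2 already use identity (2), the normalization $\sum_i\alpha_i/|\alpha|=1$, and an induction on the sample size. Appendix A.2 applies those three ingredients directly to the crossing probability. The second law and items 3 and 4 are then unnecessary. This is the sense in which our proof is simpler. The Wald-Robbins proof is itself short, and the saving over it is mainly in the objects and tools required.

**Borrowed ideas.** Bounding the chance of reaching a goal by induction on the number of plays is a standard method of gambling theory (Dubins and Savage, 1965). It can prove Ville's inequality too, and we claim no new general principle. Here conjugacy lets it run on the pair $(\alpha,u)$ alone. Passing a new level to the remainder of a test resembles the conditional error principle of Müller and Schäfer (2001).

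The product form used in Appendix A.3 is the familiar urn prediction rule of universal coding (Krichevsky and Trofimov, 1981), and averaging the log scores of a consistent predictor is standard. It replaces LM's Stirling expansion. The law of Poisson marks and the approximation by Bernoulli cells are classical (see Kingman, 1992). None of these works is invoked in the proofs below.

### A.2 Proof of Theorem 2.1 (Type I Error and Coverage)

Fix $\theta$. For $\alpha\in(0,\infty)^d$ and $u>0$, let
$$f_N(\alpha,u)=\mathbb P_\theta\big(O_n^\alpha(\theta)\ge1/u\text{ for some }0\le n<N\big).$$
We show by induction on $N$ that $f_N(\alpha,u)\le u$ for all such $\alpha$ and $u$. Clearly $f_0=0$.

The bound is trivial for $u\ge1$, so let $u<1$. Then $O_0^\alpha=1$ is below the threshold. If $x_1=e_i$ with $\theta_i>0$, equations (1) and (2) give, for $n\ge1$,
$$O_n^\alpha(\theta)=b_i\,\widetilde O_{n-1}^{\,\alpha+e_i}(\theta),\qquad b_i=\frac{\alpha_i}{|\alpha|\theta_i},$$
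where $\widetilde O$ is computed from $x_2,x_3,\dots$. That sequence is independent of $x_1$ and has the same law as the original. Hence
$$f_{N+1}(\alpha,u)=\sum_{i:\theta_i>0}\theta_i\,f_N(\alpha+e_i,\,ub_i)\ \le\ \sum_{i:\theta_i>0}u\,\frac{\alpha_i}{|\alpha|}\ \le\ u.$$

Letting $N\to\infty$ proves (3) for $u>0$, and letting $u\downarrow0$ covers $u=0$. The event in (4) is the complement of the event in (3). ∎

### A.3 Proof of Theorem 2.2 (Growth of the Posterior Odds)

Almost surely, only categories with $\theta_i>0$ occur, and $S_n/n\to\theta$. The latter is the strong law for frequencies, whose usual proof we recall. Since
$$\mathbb E\sum_{k\ge1}\big(S_i^{k^2}/k^2-\theta_i\big)^2\le\sum_{k\ge1}k^{-2}<\infty,$$
convergence holds almost surely along the squares. Monotonicity of $S^n_i$ and $(k+1)^2/k^2\to1$ extend it to all $n$.

Fix such an outcome. When $x_n=e_i$, identity (2) gives
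$$\frac{O_n(\theta)}{O_{n-1}(\theta)}=\frac{\alpha_i+S_i^{n-1}}{(|\alpha|+n-1)\,\theta_i}.$$
The right side tends to $1$ for each of the finitely many $i$ with $\theta_i>0$. So the increments of $\log O_n(\theta)$ tend to $0$, and so does their average $n^{-1}\log O_n(\theta)$.

If $\theta_{0,i}>0$ whenever $\theta_i>0$, then by (1),
$$\frac1n\log O_n(\theta_0)=\frac1n\log O_n(\theta)+\sum_{i:\theta_i>0}\frac{S_i^n}{n}\log\frac{\theta_i}{\theta_{0,i}}\longrightarrow D_{KL}(\theta\,\|\,\theta_0).$$
Otherwise a category with $\theta_{0,i}=0<\theta_i$ eventually occurs. From then on $O_n(\theta_0)=\infty$, and the divergence is also infinite. ∎

### A.4 Proof of Theorem 3.1 (Bernoulli Coverage)

Define $f_N(\alpha,u,r)$ as in Appendix A.2, now under (5) with $r=(r_1,r_2,\dots)$. Run the same induction for all $\alpha$, $u$ and $r$ together, and write $r'=(r_2,r_3,\dots)$. If $x_1=0$, then $O_n^\alpha=\widetilde O_{n-1}^{\,\alpha}$. So for $0<u<1$,
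$$
\begin{aligned}
f_{N+1}(\alpha,u,r)&=(1-r_1)\,f_N(\alpha,u,r')+r_1\sum_{i:\theta_i>0}\theta_i\,f_N(\alpha+e_i,ub_i,r')\\
&\le(1-r_1)u+r_1u=u.
\end{aligned}
$$
The base case, the case $u\ge1$ and the limits are unchanged. Finally, $\delta\in K_n(u)$ exactly when $\theta\in C_n(u)$. ∎

### A.5 Proofs of Theorems 4.1 and 4.2 (Poisson Coverage and Marks)

Let $\Lambda$ be the sum of the $d$ intensity measures, so that process $i$ has intensity measure $\theta_i\Lambda$. For an integer $m\ge1$, form the cells $I_k=((k-1)/m,\,k/m]$, $k\ge1$, and put $\Lambda_k=\Lambda(I_k)$. Set $x_k=e_i$ if $I_k$ holds exactly one point and its mark is $i$. Set $x_k=0$ if $I_k$ holds no point or several. The $x_k$ are independent, and
$$\mathbb P(x_k=e_i)=\theta_i\Lambda_ke^{-\theta_i\Lambda_k}\prod_{j\ne i}e^{-\theta_j\Lambda_k}=r_k\theta_i,\qquad r_k=\Lambda_ke^{-\Lambda_k}. \tag{6}$$

For an integer $L$, the interval $(0,L]$ almost surely holds finitely many points. The probability that two of them share a cell is at most
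$$\sum_{k\le mL}\Lambda_k^2\le\Lambda((0,L])\max_{k\le mL}\Lambda_k.$$
This tends to $0$ as $m\to\infty$, because $t\mapsto\Lambda((0,t])$ is uniformly continuous on $[0,L]$. Thus almost surely no two points coincide. We may therefore work on the event that, for every $L$, the points in $(0,L]$ occupy separate cells for all large $m$.

*Proof of Theorem 4.1.* Let $B_m$ be the event that the odds against $\theta$, computed from the cell variables, ever reach $1/u$. By (6) and Theorem 3.1, $\mathbb P(B_m)\le u$.

Suppose $O_t(\theta)\ge1/u$ for some $t$. For all large $m$, the vector $S_t$ is a partial sum of the cell variables, so $B_m$ occurs. By Fatou's lemma,
$$\mathbb P\big(\exists t\ge0:\ O_t(\theta)\ge1/u\big)\le\liminf_m\mathbb P(B_m)\le u.$$
Taking complements proves the theorem. ∎

*Proof of Theorem 4.2.* Call a cell eligible if its left endpoint is at least $T$ and it holds exactly one point. Let $E_k$ be the event that $T\le(k-1)/m$ and no cell before $I_k$ is eligible. Then $H\cap E_k\in\mathcal F_{(k-1)/m}$, so this event is independent of $x_k$. By (6),
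$$
\begin{aligned}
\mathbb P(H,\ \text{the first eligible cell exists and has mark }i)
&=\sum_k\mathbb P(H\cap E_k)\,r_k\theta_i\\
&=\theta_i\,\mathbb P(H,\ \text{some cell is eligible}).
\end{aligned}
$$
Outside $A$, no cell is eligible. On $A$, for all large $m$, the first eligible cell is the one holding the first point after $T$. Bounded convergence as $m\to\infty$ gives $\mathbb P(H\cap A_i)=\theta_i\,\mathbb P(H\cap A)$. ∎
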